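# The Variance Exponent of Matching the Bias of Both the Maximum and the Double Estimator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum estimator (ME) and the double estimator (DE) of the largest of $N$ means have small bias on different instances. This paper asks what it costs to have, on every instance, at most $C$ times the smaller of their two absolute biases, plus a slack of $\varepsilon$ standard errors. For independent Gaussian variables with known common variance, fixed $C$, and $N^{-o(1)}\le\varepsilon=o(\sqrt{\log N})$, the least worst-case variance is $\exp(N^{\kappa(C)+o(1)})$, with $\kappa$ in closed form. Matching the better estimator has exponent $\kappa(1)=(4-\sqrt7)/8$. For every $C<1$ the exponent jumps to $1/2$. The same exponents hold for unknown sub-Gaussian laws with unknown, unequal variances, once the sample size exceeds a fixed polynomial in $\log N$ and $1/\varepsilon$. With zero slack, no estimator of bounded variance achieves any finite $C$.

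## KEYWORDS

Maximum Expected Value; Double Estimator; Coupled Estimator; Adaptation; Estimation Bias

## 1 INTRODUCTION

Every Q-learning backup estimates the maximum expected value (MEV) of several random variables (RVs). ME errs upwards and is nearly unbiased when one RV dominates. DE errs downwards and is unbiased when the means are tied [2, 3]. He and Guo [1] connect the two through a coupled estimator (CE), whose selection and evaluation sets partly overlap. They note that each instance has an overlap that makes CE unbiased, and they tune it heuristically. Their aim is to obtain the merits of both estimators within the same variance bound.

This paper determines whether any estimator can meet that aim, and at what variance. The benchmark is an oracle that is told, for each instance, which of ME and DE has the smaller absolute bias.

The contributions are as follows, for the Gaussian and sub-Gaussian models of Section 2.1.

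1. We find the exact variance exponent of staying within a factor $C$ of the oracle, up to a small additive slack (Theorem 2.2).
2. We construct a *gated estimator* that attains this exponent without knowing the noise laws or variances.
3. We show that every data-driven choice of the overlap misses the oracle by a factor of order at least $\sqrt{\log N/\log\log N}$ on some instance.
4. We show that the slack cannot be removed at bounded variance. The reason is a rigidity property of ME for two Gaussian RVs.

## 2 MAXIMUM EXPECTED VALUE ESTIMATION

This section sets up the problem, states the main theorem and reviews earlier work.

### 2.1 Notations and Problem Formulation

There are $N\ge2$ independent RVs with means $\mu_i\in\mathbb R$, and $\mu_*=\max_i\mu_i$. Each is sampled $n$ times, with $n$ even. We measure values on the scale of a standard error, so the samples of RV $i$ are
$$\mu_i+\sqrt n\,\xi_{ij},\qquad j=1,\dots,n,$$
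where the $\xi_{ij}$ are i.i.d. in $j$, centred, and have variance $\sigma_i^2$.

- In the **Gaussian model**, every $\xi_{ij}$ is standard normal.
- In the **sub-Gaussian model**, the laws are unknown, may differ between RVs, and satisfy $\mathbb E\exp(\xi_{ij}^2/4)\le2$. In particular $\sigma_i\le2$.

The second model contains the first. An *instance* is a choice of means and noise laws. Estimators may be randomized, and $\mathrm{Bias}(\hat\mu)=\mathbb E\hat\mu-\mu_*$. We write $\bar X$ for the vector of sample averages, $\phi$ for the standard normal density, $T_d$ for the Chebyshev polynomial of degree $d$, and
$$\ell=\sqrt{2\log N},\qquad \psi(k)=\sqrt{1-k}-\sqrt k .$$

### 2.2 Matching the Maximum and Double Estimators

ME is $\max_i\bar X_i$. DE selects the index $J$ with the largest average on one half of the samples and reports its average on the other half. Their absolute biases are
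$$b_{\rm ME}=\mathbb E\max_i\bar X_i-\mu_*,\qquad b_{\rm DE}=\mu_*-\mathbb E\mu_J .$$
In the Gaussian model $b_{\rm ME}\le\ell$.

**Definition 2.1.** An estimator is *$(C,\varepsilon)$-adaptive* if, on every instance of the model,
$$|\mathrm{Bias}(\hat\mu)|\le C\min\{b_{\rm ME},b_{\rm DE}\}+\varepsilon .$$
Let $V_N(C,\varepsilon)$ be the infimum of the worst-case variance over such estimators.

**Theorem 2.2.** *Fix $C>0$. Let $N\to\infty$ with $N^{-o(1)}\le\varepsilon=o(\ell)$. Consider either the Gaussian model with any even $n$, or the sub-Gaussian model with even $n\ge(2\log N/\min\{\varepsilon,1\})^{12}$. Then*
$$V_N(C,\varepsilon)=\exp\big(N^{\kappa(C)+o(1)}\big),\qquad
\kappa(C)=\begin{cases}\dfrac12,&C<1,\\[2mm] \dfrac12-\dfrac{C\sqrt{C^2+4C+2}}{2(C+1)^2},&C\ge1.\end{cases}$$
*In both models, $V_N(C,0)=\infty$ for every $N\ge2$, every even $n$ and every $C$.*

For $C\ge1$, the exponent is the solution of
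$$\psi(\kappa)=\frac{C}{C+1},\tag{1}$$
and $\kappa(C)\le\kappa(1)<1/5$.

Section 3 proves the upper bound in the sub-Gaussian model. This covers the Gaussian model for every $n$. Indeed, by sufficiency one can simulate from $\bar X$ a Gaussian sample of any larger size in the same normalization, and $b_{\rm ME},b_{\rm DE}$ do not change. Section 4 proves the lower bounds in the Gaussian model, and hence in both.

### 2.3 Other Estimators and Related Results

Besides CE, compromises between overestimation and underestimation include weighted estimators [4, 5], test-based estimators [6] and action intersection [7]. Worst-case bias bounds for ME and DE are studied in [3] and sharpened in [8].

No unbiased estimator exists [9, 10], and in such problems the variance must diverge as the bias vanishes [11]. These facts do not decide Definition 2.1, which tolerates bias of order $\ell$ on many instances. Minimax risk rates for an extreme Gaussian mean are obtained in [12].

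The closest work in method concerns population recovery [13, 14], where complex analysis yields stretched-exponential costs. Lemma 4.1 is in that spirit. We also borrow the following tools:

- Chebyshev polynomials and Markov's inequality for the OR function, from Nisan and Szegedy [15].
- Unbiased polynomial estimation and moment matching, from [16, 12].
- The truncated divergence calculation used in sparse mixture detection [17].
- Hardy's uniqueness theorem [18].

## 3 GATED ESTIMATOR

The gated estimator (GE) first computes a threshold, called a gate, for each RV. With overwhelming probability, only about $N^{2k}$ true means exceed their gates, although we do not learn which ones. A polynomial of degree about $N^k$ then recovers the largest of them in expectation.

Throughout this section,
$$\zeta=\min\{\varepsilon,1\}/\ell^2,\qquad n\ge\zeta^{-12}.$$
Thus $\zeta=N^{-o(1)}$, $\log N\le1/\zeta$ and $\ell\zeta=o(\varepsilon)$. We take $N$ large. All asymptotic estimates are uniform over instances and $n$, and $c$ denotes positive absolute constants.

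Split the samples of each RV into three small sets $S_1,S_2,S_3$ of size $\lfloor\zeta^2n\rfloor$ and a remainder $S_0$. Choose $S_0$ to contain the half on which DE selects $J$.

### 3.1 Estimating a Threshold

**Lemma 3.1.** *For each $i$ and $u\in\mathbb R$ there is a statistic $g_i(u)$, using only the samples of RV $i$ in $S_2\cup S_3$, such that:*

- *$h_i(u):=\mathbb Eg_i(u)$ lies in $[0,1]$;*
- *$|h_i(u)-\mathbf 1\{\mu_i>u\}|\le N^{-10}$ whenever $|\mu_i-u|\ge\zeta$;*
- *$\mathbb Eg_i(u)^2\le\exp(N^{o(1)})$, uniformly in $u$.*

**Proof.** Put $\rho=\zeta^{-5}$ and $x=\mu_i-u$. By Jackson's theorem, some polynomial of degree $O(\rho/\zeta)$ maps $[-2\rho,2\rho]$ into $[0,1]$, is at most $1/4$ on $[-2\rho,-\zeta]$, and is at least $3/4$ on $[\zeta,2\rho]$. Compose it with $t\mapsto \mathrm P(\mathrm{Bin}(m,t)>m/2)$ for a suitable $m=O(\log N)$.

The result is a polynomial $p$ of degree $r=O(\zeta^{-7})$. It maps $[-2\rho,2\rho]$ into $[0,1]$ and is within $N^{-11}$ of the step function for $\zeta\le|x|\le2\rho$. The standard growth bounds for polynomials show that its coefficients are at most $3^r$ in modulus, and that $|p(x)|\le(|x|/\rho)^r$ for $|x|\ge2\rho$.

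Take $r$ disjoint blocks of size $\lfloor|S_3|/r\rfloor$ in $S_3$. Their averages $A_1,\dots,A_r$ have variance $O(r/\zeta^2)\le\rho^2$. Replacing $x^j$ by $\prod_{t\le j}(A_t-u)$ gives an unbiased estimator $\hat p$ of $p(x)$, with
$$\mathbb E\hat p^2\le(r+1)^2\,9^r(x^2+\rho^2)^r .$$

Let $A$ be the average on $S_2$, so that $\mathrm P(|A-\mu_i|\ge t)\le2e^{-c\zeta^2t^2}$. Set $g^\circ=\hat p$ if $|A-u|\le\rho$, and $g^\circ=\mathbf 1\{A>u\}$ otherwise.

If $|x|\le2\rho$, then $\mathbb Eg^\circ$ is a convex combination of $p(x)$, $0$ and $1$, and the wrong indicator has weight at most $2e^{-c\zeta^{-8}}$. If $|x|>2\rho$, the correct indicator is used except with probability $2\exp(-c\zeta^{-8}(x/\rho)^2)$. Since $r=O(\zeta^{-7})$, this probability is $o(N^{-11})$ even after multiplication by $(|x|/\rho)^{2r}$.

Hence $\mathbb Eg^\circ$ is always within $2N^{-11}$ of $[0,1]$, and within $2N^{-11}$ of the step function when $|x|\ge\zeta$. Also $\mathbb E(g^\circ)^2\le e^{O(r\log\rho)}$. Take $g_i(u)=(g^\circ+2N^{-11})/(1+4N^{-11})$. □

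We set $g_i(+\infty)=0$.

### 3.2 The Gated Estimator

Fix $0<k'<k<1/2$ and put
$$D=\lceil N^k\rceil,\quad K_0=\lceil N^{2k}\rceil,\quad K=\lceil5K_0\zeta^{-2}\rceil,\quad d=\lceil20\sqrt K\log N\rceil=N^{k+o(1)} .$$
Define a polynomial $q$ and coefficients $q_j$ by
$$q(x)=\frac{T_d(1+(1-x)/K)}{T_d(1+1/K)}=\sum_{j\le d}q_j\binom xj .$$
Since $T_d(1+1/K)\ge\frac12(1+K^{-1/2})^d\ge N^{10}$,
$$q(0)=1,\qquad |q|\le N^{-10}\ \text{on }[1,2K],\qquad |q|\le(2N)^d\ \text{on }[0,N].\tag{2}$$
The $q_j$ are finite differences of $q$ at zero, so $|q_j|\le(4N)^d$ for $j\le N$.

**Algorithm 1: Gated estimator**

1. Let $\hat\sigma_i$ be the sample standard deviation on $S_1$, divided by $\sqrt n$ and truncated at $2$.
2. Let $G_0=\{i:\hat\sigma_i<\zeta\}$. Partition $[\zeta,2]$ into at most $2\zeta^{-2}$ intervals of length at most $\zeta^2$. Group the other RVs by the interval containing $\hat\sigma_i$, and let $\sigma_G$ be the left endpoint for group $G$.
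3. Let $Y_i$ be the average on $S_0$. The *leaders* are DE's index $J$ and one maximizer of $Y_i$ in each nonempty group.
4. For $G\ne G_0$, put $c_G=Y_{G,(D)}-\sqrt{k'}\,\ell\sigma_G$, where $Y_{G,(D)}$ is the $D$-th largest average in $G$. Put $c_G=-\infty$ if $|G|<D$. Put $c_{G_0}=+\infty$.
5. Give each leader the gate $c_i=-\infty$. Give every other RV the gate of its group.
6. With $M=\max_iY_i$, output
$$\hat\mu^{\rm GE}=M-\ell^2+\int_{M-\ell^2}^{M+\ell^2}P(u)\,du,\qquad P(u)=1-\sum_{|I|\le d}q_{|I|}\prod_{i\in I}g_i(\max\{u,c_i\}),$$
where $I$ ranges over subsets of $\{1,\dots,N\}$.

### 3.3 GE's Bias and Variance

We first record some tail estimates. Call RV $i$ *good* if $|\hat\sigma_i-\sigma_i|\le\zeta^2$. By Bernstein's inequality for the sample variance, the RVs fail to be good independently, each with probability at most $4e^{-c\zeta^8|S_1|}\le N^{-10}$.

For any fixed $A$ and $|t|\le A\ell/\zeta$, Taylor expansion of the cumulant generating function gives
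$$\log\mathbb Ee^{t(Y_i-\mu_i)}=\frac{n}{|S_0|}\frac{\sigma_i^2t^2}{2}+O\big(|t|^3/\sqrt n\big),$$
and the error is $o(1)$. Condition on $S_1$, which fixes the groups and is independent of $Y$. A good RV in $G\ne G_0$ has $\sigma_i=(1+o(1))\sigma_G$. The Gärtner–Ellis theorem, applied along any sequence of such RVs, yields
$$\mathrm P(Y_i-\mu_i>z\ell\sigma_G)=N^{-z_+^2+o(1)}\quad\text{uniformly for bounded }z.\tag{3}$$
If all RVs are good, the exponential-moment bound for a maximum yields
$$\mathbb E\max_{i\in G}(Y_i-\mu_i)\le\begin{cases}(1+o(1))\ell\sigma_G,&G\ne G_0,\\ O(\ell\zeta),&G=G_0.\end{cases}\tag{4}$$
Each $Y_i-\bar X_i$ is centred and sub-Gaussian at scale $O(\zeta)$, so
$$\mathbb EM-\mu_*\le b_{\rm ME}+o(\varepsilon).\tag{5}$$
Finally, $\Xi=\max_i|Y_i-\mu_i|$ satisfies $\mathbb E\Xi^2=O(\ell^2)$ and $\mathrm P(\Xi>\ell^2-1)\le N^{-10}$.

Call RV $i$ *active* if $\mu_i>c_i-\zeta$.

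**Lemma 3.2.** *The probability that more than $K$ RVs are active is at most $\exp(-N^{2k-k'-o(1)})$.*

**Proof.** More than $K_0$ RVs fail to be good with probability at most $N^{-9K_0}$.

Condition on $S_1$, and consider a group $G\neq G_0$ with at least $K_0$ good RVs. Let $I$ consist of the $K_0$ good RVs in $G$ with the largest means. Suppose that all these means exceed $c_G-\zeta$. Since $\zeta\le\sigma_G$, any $i\in I$ with
$$Y_i-\mu_i>(\sqrt{k'}\,\ell+1)\sigma_G$$
then has $Y_i>Y_{G,(D)}$. So fewer than $D$ of the displayed events occur.

These events are independent, and by (3) their expected number is $N^{2k-k'+o(1)}\ge2D$. By Chernoff's bound, the supposition has probability at most $\exp(-N^{2k-k'-o(1)})$.

Take a union bound over groups. Outside the exceptional events, the active RVs comprise at most $2K_0\zeta^{-2}$ good non-leaders, $K_0$ RVs that are not good, and $2\zeta^{-2}+2$ leaders. The total is at most $K$. □

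Let $\mu_\dagger=\max\{\mu_i:\mu_i\ge c_i+\zeta\}$. This maximum includes every leader, so
$$M-\Xi\le\mu_\dagger\le\mu_*\le M+\Xi .\tag{6}$$

**Lemma 3.3.** *GE has variance at most $\exp(dN^{o(1)})$, and*
$$-\mathbb E(\mu_*-\mu_\dagger)-2\zeta\le\mathrm{Bias}(\hat\mu^{\rm GE})\le2\zeta .$$

**Proof.** Condition on $S_0$ and $S_1$. The factors in each product defining $P(u)$ are then independent, and there are at most $(N+1)^d$ products. By Lemma 3.1 and the bound on $q_j$, the conditional $L^2$ norm of $P(u)$ is at most $\exp(dN^{o(1)})$. Since $|M-\mu_*|\le\Xi$, the variance bound follows.

Let $W_u$ be a sum of independent Bernoulli variables with parameters $h_i(\max\{u,c_i\})$. By multilinearity, the conditional mean of $P(u)$ is $1-\mathbb Eq(W_u)$.

Suppose that at most $K$ RVs are active. Each inactive RV has parameter at most $N^{-10}$, so $\mathrm P(W_u>2K)\le N^{-9K}$. From (2) and $d\le K$,
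$$|1-\mathbb Eq(W_u)-\mathrm P(W_u\ge1)|\le2N^{-10}.$$
Moreover, $\mathrm P(W_u\ge1)$ is at least $1-N^{-10}$ for $u\le\mu_\dagger-\zeta$, and at most $N^{-9}$ for $u\ge\mu_*+\zeta$.

If also $\Xi\le\ell^2-1$, then by (6) the integration window contains $[\mu_\dagger-\zeta,\mu_*+\zeta]$. The conditional mean of GE therefore lies in this interval, up to $O(\ell^2N^{-9})$.

Two exceptional events remain. If at most $K$ RVs are active but $\Xi>\ell^2-1$, the conditional mean is within $\Xi+5\ell^2$ of $\mu_*$. If more than $K$ are active, it is within $\Xi+5\ell^2(2N)^d$. By Cauchy–Schwarz, both contribute $o(\zeta)$. For the second event this uses Lemma 3.2, $d\log(2N)=N^{k+o(1)}$ and $2k-k'>k$. □

**Theorem 3.4.** *Fix $C\ge1$ and $\kappa(C)<k'<k<1/2$. In the sub-Gaussian model with $\varepsilon\ge N^{-o(1)}$, $n\ge\zeta^{-12}$ and $N$ large, every instance satisfies*
$$-\min\{Cb_{\rm ME},b_{\rm DE}\}-\varepsilon\le\mathrm{Bias}(\hat\mu^{\rm GE})\le\varepsilon,\qquad \mathrm{Var}(\hat\mu^{\rm GE})\le\exp(N^{k+o(1)}).$$

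**Proof.** Since $J$ is a leader, $\mathbb E(\mu_*-\mu_\dagger)\le b_{\rm DE}$. By Lemma 3.3, it remains to prove
$$\mathbb E(\mu_*-\mu_\dagger)\le Cb_{\rm ME}+o(\varepsilon).$$

Condition on $S_1$. We may assume that all RVs are good, since by (6) the complement contributes $O(\ell N^{-9})$. Let $G$ be the group of a fixed optimal index $i_*$, let $j$ be its group leader, and put $b_G=\mathbb E\max_{i\in G}Y_i-\mu_*\ge0$. Then
$$\mathbb E(\mu_*-\mu_\dagger)\le\mathbb E(\mu_*-\mu_j)=\mathbb E(Y_j-\mu_j)-b_G .\tag{7}$$
If $G=G_0$, this is $o(\varepsilon)$ by (4). Otherwise put $\alpha=1-\psi(k')\in(0,1)$. By (1), $(1+C)\alpha>1$.

*Case 1: $b_G\ge\alpha\ell\sigma_G$.* By (4), the right side of (7) is at most $(1+o(1))\ell\sigma_G-b_G\le Cb_G$. By (5), $b_G\le b_{\rm ME}+o(\varepsilon)$.

*Case 2: $b_G<\alpha\ell\sigma_G$.* We show that $i_*$ clears its gate with high probability. Put $y=\mu_*+(\alpha\ell+3)\sigma_G$ and $p=\mathrm P(\max_GY_i\le y)$. Then
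$$b_G\ge(y-\mu_*)(1-p)-\mathbb E|Y_{i_*}-\mu_*|\ge(y-\mu_*)(1-p)-2\sigma_G .$$
Hence $p\ge1/(\ell+3)$, and independence gives
$$\sum_{i\in G}\mathrm P(Y_i>y)\le\log(\ell+3).\tag{8}$$

The event $c_G>\mu_*-\zeta$ requires $D$ averages in $G$ to exceed $y'=\mu_*-\zeta+\sqrt{k'}\,\ell\sigma_G$. Here
$$\frac{y-y'}{\ell\sigma_G}=x+o(1),\qquad x:=1-\sqrt{1-k'} .$$
Let $z_i=(y-\mu_i)/(\ell\sigma_G)>0$. If $z_i\ge1$, then (3) gives $\mathrm P(Y_i>y')\le N^{-(1-k')+o(1)}$. If $z_i<1$, it gives
$$\frac{\mathrm P(Y_i>y')}{\mathrm P(Y_i>y)}=N^{z_i^2-(z_i-x)_+^2+o(1)}\le N^{1-(1-x)^2+o(1)}=N^{k'+o(1)} .$$
With (8), the expected number of averages above $y'$ is at most $N^{k'+o(1)}$. Therefore $\mathrm P(c_G>\mu_*-\zeta)\le N^{k'-k+o(1)}$.

Outside this event $\mu_\dagger=\mu_*$. By (6) and Cauchy–Schwarz, $\mathbb E(\mu_*-\mu_\dagger)\le N^{(k'-k)/2+o(1)}=o(\varepsilon)$. □

Letting $k\downarrow\kappa(C)$ proves the upper bound of Theorem 2.2 for $C\ge1$.

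For $C<1$, set every gate to $-\infty$ and take $K=N$. Then $\mu_\dagger=\mu_*$, and at most $K$ RVs are active. The proof of Lemma 3.3 gives absolute bias at most $2\zeta\le\varepsilon$ and variance at most $\exp(N^{1/2+o(1)})$.

**Insights on GE's bias.** Within a group, overestimation and selection loss add up to at most about $\ell\sigma_G$. If overestimation takes a large share, selection is already accurate enough. If it takes a small share, the optimal RV clears its gate.

## 4 LIMITS OF ADAPTATION

This section uses the Gaussian model. Conditioning on $\bar X\sim\mathcal N(\mu,I)$ preserves bias and does not increase variance, so we take estimators to be functions of $\bar X$.

### 4.1 An Interpolation Lemma

For probability measures $\pi_0,\pi_1$ on $\mathbb R$, put
$$\pi_\lambda=(1-\lambda)\pi_0+\lambda\pi_1,\qquad p_\lambda=\pi_\lambda*\phi,\qquad H=\int\frac{(p_1-p_0)^2}{p_1+p_0}.$$
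Let $f(\lambda)$ be the mean of $\hat\mu$ when the $\mu_i$ are drawn independently from $\pi_\lambda$.

**Lemma 4.1.** *Suppose that $|\mathbb E_\mu\hat\mu|\le B$ and $\mathrm{Var}_\mu(\hat\mu)\le V$ on the support of $\pi_{1/2}^{\otimes N}$, where $B\ge1$. If $f(\lambda)-f(0)\ge3$ for some $\lambda\in(0,1]$, then*
$$\log(V+B^2)\ge(4B\lambda)^{-1/2}-2NH-1 .$$

**Proof.** The function $f(z)=\int\hat\mu\,p_z^{\otimes N}$ is a polynomial. For complex $z$,
$$\int|p_z|^2/p_{1/2}=1+2|z-\tfrac12|^2H .$$
By Cauchy–Schwarz, $|f|\le F:=\sqrt{V+B^2}\,e^{NH}$ on the disc $|z-\frac12|\le1$.

Put $m=\lceil\log_2F\rceil$. By Cauchy's estimates, the degree-$m$ Taylor polynomial of $f$ at $\frac12$ is within $F2^{-m}\le1$ of $f$ on $[0,1]$. It is therefore bounded by $2B$ there. Markov's polynomial inequality bounds its derivative on $[0,1]$ by $4Bm^2$, so $3\le2+4Bm^2\lambda$. Finally, $m\le1+\log(V+B^2)+2NH$. □

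### 4.2 The Cost of Matching Both Estimators

**Theorem 4.2.** *Let $N$ exceed an absolute constant. Let $0<C\le\ell$, $k\le1/5$, $N^k\ge\ell^5$ and $a=\psi(k)\ell$. If $\varepsilon\ge0$ satisfies*
$$2\varepsilon+4\le a-C\big(\ell-a+1+\sqrt{\log\ell}\big),\tag{9}$$
*then $V_N(C,\varepsilon)\ge\exp(N^k/\ell^4)$.*

**Proof.** Take
$$\pi_0=\delta_0,\qquad \pi_1=(1-w)\delta_0+w\delta_a,\qquad w=N^{2k-1}\ell^{-4},\qquad \lambda=\frac{\log\ell}{Nw}\le1 .$$
An adaptive estimator satisfies $|\mathbb E_\mu\hat\mu|\le a+C\ell+\varepsilon\le B:=2\ell^2$ on $\{0,a\}^N$.

When all means are zero, $b_{\rm DE}=0$. Hence $f(0)\le\varepsilon$.

Suppose that $j\ge1$ means equal $a$, and write $Z=\bar X-\mu$. Then
$$\max_i\bar X_i-a\le\Big(\sum_{\mu_i=a}Z_i^2\Big)^{1/2}+(\ell-a)+\sum_i(Z_i-\ell)_+ .$$
Since $N\,\mathbb E(Z_1-\ell)_+\le N\phi(\ell)\le1$, we get $b_{\rm ME}\le\sqrt j+\ell-a+1$.

Under $\pi_\lambda^{\otimes N}$ we have $\mathbb Ej=\log\ell$ and $\mathrm P(j=0)\le1/\ell$. Consequently
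$$f(\lambda)\ge a-1-C\big(\ell-a+1+\sqrt{\log\ell}\big)-\varepsilon ,$$
and (9) gives $f(\lambda)-f(0)\ge3$.

To bound $H$, put $y=\ell\sqrt{1-k}$. The condition $k\le1/5$ gives $a\le y\le2a$. Bound the integrand by $|p_1-p_0|$ above $y$ and by $(p_1-p_0)^2/\phi$ below $y$. This gives
$$H\le we^{-(y-a)^2/2}+w^2\big(1+e^{a^2-(2a-y)^2/2}\big)\le wN^{-k}+2w^2N^{1-3k},$$
so $NH\le3N^k/\ell^4$. By Lemma 4.1,
$$\log(V+4\ell^4)\ge\frac{N^k}{\ell^4}\Big(\frac{\ell}{\sqrt{8\log\ell}}-6\Big)-1\ge\frac{2N^k}{\ell^4}.$$
Since $N^k/\ell^4\ge\ell$, the claim follows. □

Fix $C\ge1$ and $0<k<\kappa(C)$. By (1), $\psi(k)-C(1-\psi(k))>0$, so (9) holds eventually when $\varepsilon=o(\ell)$. This proves the lower bound of Theorem 2.2 for $C\ge1$.

### 4.3 The Cost of Beating Both Estimators

**Theorem 4.3.** *If $0<C<1$ is fixed and $\varepsilon=o(\ell)$, then $V_N(C,\varepsilon)\ge\exp(N^{1/2-o(1)})$.*

**Proof.** Put $a=(4\varepsilon+10)/(1-C)=o(\ell)$ and $m=\lceil6\ell^2\rceil$. Let $x_0,\dots,x_m$ be the extremal points of $T_m$, mapped to $[-\ell,0]$. Let $w_j$ be the Lagrange weights for extrapolation from these nodes to $a$. Their signs alternate, so
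$$\Lambda:=1+\sum_j|w_j|=1+T_m(1+2a/\ell)\le2e^{2m\sqrt{a/\ell}}=N^{o(1)} .$$

The signed measure $\nu=(\delta_a-\sum_jw_j\delta_{x_j})/\Lambda$ has total variation $1$ and annihilates polynomials of degree at most $m$. Define the probability measures
$$\pi_0=\tfrac12\delta_0+\nu^-,\qquad\pi_1=\tfrac12\delta_0+\nu^+ .$$
Then $\pi_0$ is supported on $[-\ell,0]$, and $\pi_1(\{a\})=1/\Lambda$. Since $p_0+p_1\ge\phi$,
$$H\le\int\frac{(\nu*\phi)^2}{\phi}=\sum_{j>m}\frac{(\int x^jd\nu)^2}{j!}\le\sum_{j>m}\Big(\frac{e\ell^2}{j}\Big)^j\le2^{-m}\le\frac1N .$$

Under every $\pi_\lambda^{\otimes N}$, at least $N/4$ means are zero, except with probability $e^{-N/8}$. DE selects a maximizer of $\mu_i+\sqrt2Z_i$, where the $Z_i$ are independent standard normals. Whenever some mean is zero,
$$\mu_J\ge\sqrt2\Big(\max_{\mu_i=0}Z_i-\max_iZ_i\Big).$$
The expected maximum of between $N/4$ and $N$ standard normals is $\ell-o(1)$. Also $\mu_J\ge-\ell$ always. Hence $\mathbb E\mu_J\ge-1$ under every such prior, for large $N$.

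At $\lambda=0$ we have $\mu_*\le0$, so adaptivity gives $f(0)\le1+\varepsilon$. At $\lambda=\Lambda/N$, some mean equals $a$ with probability at least $1-1/e$, and $\mu_*<0$ with probability at most $2^{-N}$. Thus $\mathbb E\mu_*\ge a/2$ and
$$f(\lambda)\ge(1-C)\mathbb E\mu_*+C\,\mathbb E\mu_J-\varepsilon\ge(1-C)a/2-1-\varepsilon=4+\varepsilon .$$
Lemma 4.1 with $B=3\ell$ gives $\log(V+9\ell^2)\ge N^{1/2-o(1)}$. □

**Insights on the jump.** At $C=1$, an estimator may overlook a slightly raised mean, because DE overlooks it too. For $C<1$, it must recover a fixed fraction of that rise. This has the same exponent as reducing the bias to $\varepsilon$ on every instance.

### 4.4 Rigidity at Zero Slack

We use the entire-function form of Hardy's theorem [18]. If $F$ is entire, $|F(z)|\le Ae^{|z|^2}$ on $\mathbb C$, and $|F(x)|\le Ae^{-x^2}$ on $\mathbb R$, then $F$ is a constant multiple of $e^{-z^2}$.

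**Theorem 4.4.** *(a) Let $N=2$. Suppose that $\hat\mu(\bar X)$ has finite variance at $\mu=0$, and that $|\mathrm{Bias}(\hat\mu)|\le Cb_{\rm ME}$ for all $\mu$. Then $\hat\mu$ equals ME almost everywhere.*

*(b) $V_N(C,0)=\infty$ for every $N\ge2$ and every $C$.*

**Proof.** (a) Let $g=\hat\mu-\max_i\bar X_i$. Use the coordinates $u=(\bar X_1-\bar X_2)/\sqrt2$ and $v=(\bar X_1+\bar X_2)/\sqrt2$, with means $z$ and $w$. For fixed real $w$, define
$$L(z)=\iint g(u,v)e^{zu}\phi(u)\phi(v-w)\,du\,dv .$$
By Cauchy–Schwarz, $L$ is entire and $|L(x+iy)|\le Ae^{x^2}$ for some $A=A(w)$.

For real $z$ we have $L(z)=e^{z^2/2}\,\mathbb E_{z,w}g$. With $Z$ standard normal,
$$|\mathbb E_{z,w}g|\le(C+1)b_{\rm ME}=(C+1)\sqrt2\,\mathbb E(Z-|z|)_+=o(e^{-z^2/2}).$$
So $L$ tends to zero along the real axis. Hardy's theorem, applied to $e^{-z^2}L(z)$, shows that $L$ is constant, hence zero. Thus $\mathbb E_\mu g=0$ for all $\mu$, and completeness of the Gaussian family gives $g=0$.

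(b) For $N=2$ this follows from (a), because $b_{\rm ME}>0=b_{\rm DE}$ at a tie.

For $N>2$, suppose that a $(C,0)$-adaptive estimator has bounded variance. Set $\mu_3=\dots=\mu_N=-j$ and integrate out those coordinates. The resulting two-variable estimators are bounded in $L^2(\mathcal N(0,I_2))$, so a subsequence converges weakly as $j\to\infty$.

Gaussian likelihood ratios belong to this space, so the means converge for every $(\mu_1,\mu_2)$. Both $b_{\rm ME}$ and $b_{\rm DE}$ converge to their two-variable values. The limit is therefore $(C,0)$-adaptive for $N=2$ and has finite variance at zero. By (a) it equals ME, which is biased at a tie, a contradiction. □

This completes the proof of Theorem 2.2.

### 4.5 Coupling Ratio Adaptation

**Corollary 4.5.** *For large $N$, every estimator with worst-case variance below $e^{\ell^3}$ has a Gaussian instance on which*
$$|\mathrm{Bias}(\hat\mu)|>\frac{\ell}{20\sqrt{\log\ell}}\min\{b_{\rm ME},b_{\rm DE}\}+\frac\ell4 .$$

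**Proof.** Apply Theorem 4.2 with $N^k=\ell^7$. Then $\ell-a=(1+o(1))\sqrt{14\log\ell}$, so the bracket in (9) is at most $5\sqrt{\log\ell}$. For $C=\ell/(20\sqrt{\log\ell})$, the right side of (9) is at least $(3/4-o(1))\ell$. This permits $\varepsilon=\ell/4$. □

The corollary covers every variance bound polynomial in $N$. In particular, let CE use the first $m$ and the last $m$ samples, where $m\ge n/2$ is chosen from the data by any rule. Its error, with or without interleaving, is at most three times the largest deviation of any such prefix or suffix average. By Doob's inequality, that deviation has second moment at most $32N$. CE therefore has variance at most $288N$, and the corollary applies to every such rule.

## 5 AN ILLUSTRATIVE EXAMPLE

Consider an undiscounted episodic MDP whose start state leads, with zero reward, to a state with $N$ terminal actions. The rewards of these actions follow the Gaussian model, so the start value is $\mu_*$. Any Q-learning variant that sees at most $n$ rewards per action produces an estimator of this value, and Section 4 applies to it.

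Let $j$ actions have mean $0.6\ell$ and the rest have mean zero.

- If $j=0$, DE is unbiased. An estimator matching it must have mean near zero.
- If $j=1$, ME overestimates by about $0.4\ell$ and DE underestimates by about $0.6\ell$. An estimator matching ME must have mean at least about $0.2\ell$.
- For every larger $j$, its mean must remain $O(\ell)$.

The mean must therefore respond strongly to one hidden action and then stay bounded as more are added. Lemma 4.1 turns this requirement into variance exponential in a power of $N$. Varying the height of the hidden means, and for $C<1$ also the background, gives the exact exponents:

| Factor $C$ | any $C<1$ | $1$ | $2$ | $10$ |
|---|---|---|---|---|
| Exponent $\kappa(C)$ | $0.5$ | $0.169$ | $0.084$ | $0.0076$ |

## 6 CONCLUSION AND FUTURE WORKS

Under the assumptions of Theorem 2.2, one estimator can match the better bias of ME and DE on every instance, up to a small slack. The least worst-case variance is $\exp(N^{(4-\sqrt7)/8+o(1)})$, whether or not the noise laws are known. With no slack, bounded variance is impossible.

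The exponents are asymptotic in $N$, and GE serves to establish them rather than as a practical method. Two questions remain open: the cost of a slack that decays polynomially in $N$, and the cost when a total sampling budget may be allocated adaptively.

## REFERENCES

[1] M. He and H. Guo. Interleaved Q-learning with partially coupled training process. AAMAS, 2019.

[2] H. van Hasselt. Double Q-learning. NIPS, 2010.

[3] H. van Hasselt. Estimating the maximum expected value: an analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

[4] Z. Zhang, Z. Pan and M. Kochenderfer. Weighted double Q-learning. IJCAI, 2017.

[5] C. D'Eramo, M. Restelli and A. Nuara. Estimating maximum expected value through Gaussian approximation. ICML, 2016.

[6] M. Waltz and O. Okhrin. Addressing maximization bias in reinforcement learning with two-sample testing. arXiv:2201.08078.

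[7] P. Li, T. Tan, H. Xie, X. Shi and M. Shang. Revisiting overestimation bias problem of Q-learning: settling large discrete action space via action intersection. arXiv:2608.12912.

[8] I. Viakhirev, K. Borodin and G. Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948.

[9] S. Blumenthal and A. Cohen. Estimation of the larger of two normal means. JASA, 1968.

[10] K. Hirano and J. Porter. Impossibility results for nondifferentiable functionals. Econometrica, 2012.

[11] H. Doss and J. Sethuraman. The price of bias reduction when there is no unbiased estimate. Annals of Statistics, 1989.

[12] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. arXiv:1809.08330.

[13] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.

[14] A. De, R. O'Donnell and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474.

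[15] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

[16] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[17] T. Cai and Y. Wu. Optimal detection for sparse mixtures. arXiv:1211.2265. See also Yu. Ingster, Mathematical Methods of Statistics, 1997, and D. Donoho and J. Jin, Annals of Statistics, 2004.

[18] G. H. Hardy. A theorem concerning Fourier transforms. Journal of the London Mathematical Society, 1933. See also S. Thangavelu, *An Introduction to the Uncertainty Principle*, Birkhäuser, 2004, Chapter 1.
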